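# Quasi-uniform laws of large numbers for monotone mappings and subdifferentials of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform Law of Large Numbers (LLN) is known to fail for subdifferentials of random convex functions of $n\ge 2$ variables. We determine how large the set of points responsible for the failure can be. For random convex $L$-Lipschitz functions on a cube, the set where the sample and true subdifferentials differ by more than $\varepsilon$ has expected $(n-1)$-dimensional Hausdorff content $O(e^{-cN\varepsilon^2/L^2})$. Here $N$ is the sample size, $c<1/2$ is arbitrary, and the bound does not depend on the distribution. With only an integrable Lipschitz constant, convergence is almost surely uniform outside a sample-dependent open set of arbitrarily small content. The dimension $n-1$ cannot be lowered, the threshold $1/2$ cannot be raised, and the exceptional set cannot be fixed in advance. These results follow from an inequality of Dvoretzky–Kiefer–Wolfowitz type for bounded random vector fields of finite expected total variation, which also applies to monotone multifunctions.

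*Keywords:* Set-valued mappings; Uniform LLN; Generalized gradients; Hausdorff content; Bounded variation; Sample average approximation

## 1. Introduction

Let $f(x):=\mathbb E[F(x,\xi)]$ be the expectation of a random Lipschitz function on a set $\mathcal X\subset\mathbb R^n$, and let $\hat f_N$ be its sample average approximation. For Clarke regular integrands, the Artstein–Vitale theorem [4] gives $\partial\hat f_N(x)\to\partial f(x)$ at each fixed $x$. Shapiro and Xu [19] made this convergence uniform on compact sets, at the price of enlarging one subdifferential by its values on a ball of radius $r>0$. They asked whether the enlargement can be removed, that is, whether

$$\sup_{x\in\mathcal X}\mathbb H\big(\partial\hat f_N(x),\partial f(x)\big)\to0\quad\text{w.p. 1},\tag{1.1}$$

where $\mathbb H$ is the Hausdorff distance. Tian and Royset [21] showed that, for convex integrands, (1.1) is true when $n=1$ and can be false when $n\ge2$.

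The known positive results are of two kinds. Some allow the point $x$ to move, as in the graphical laws of [6,17]. The others prove (1.1) under additional structure: singleton subdifferentials w.p. 1 at each point [19, Theorem 6], separability [20,22], finite Vapnik–Chervonenkis dimension [18], or definability [22].

In this paper we keep $x$ in place, make none of these structural assumptions, and ask *how large the set is on which (1.1) fails*. By Fubini's theorem, the error set

$$E_N(\varepsilon):=\big\{x\in\mathcal X:\ \mathbb H\big(\partial\hat f_N(x),\partial f(x)\big)>\varepsilon\big\}$$

is small for any finite measure fixed before sampling. This says nothing about the kinks of $\hat f_N$, its level surfaces, or other surfaces that depend on the sample. We therefore measure $E_N(\varepsilon)$ by its $(n-1)$-dimensional Hausdorff content $\mathfrak h$.

If $F(\cdot,\xi)$ is convex and $L$-Lipschitz on a cube $\mathcal X$ of side $R$, we prove that for every $c\in(0,1/2)$,

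$$\mathbb E^*\big[\mathfrak h(E_N(\varepsilon))\big]\le C(n,c)\,R^{n-1}e^{-cN\varepsilon^2/L^2},\qquad N\ge1,\ \varepsilon>0.\tag{1.2}$$

For convex integrands with an integrable Lipschitz constant, (1.1) holds after removing a sample-dependent open set of arbitrarily small content. When $n=1$, a set of content less than one is empty, which explains the special role of dimension one in [21]. In that case (1.2) is a Dvoretzky–Kiefer–Wolfowitz inequality [7], with the exponent in the form given by Kiefer [14]. For $n\ge2$ we show that the subdifferentials can fail to converge even pointwise on a set of Hausdorff dimension $n-1$.

The underlying estimate, Theorem 1, needs only boundedness and finite expected total variation. Its proof uses the classical chaining method (see, e.g., [23]), although here the index set need not be totally bounded. In place of the number of cells in a partition we control their total perimeter. The required partitions come from Lemma 2, a coarea inequality for maps into an arbitrary metric space. For maps into $\mathbb R^p$, with a constant depending on $p$, such a statement is known as a piecewise Poincaré inequality (cf. [10]). For $n=2$ it follows from the decomposition of planar graphs in [15]. We have not found it in the literature for general targets and $n\ge3$. A related deterministic result is due to Lahti [16]: a strictly convergent sequence of functions of bounded variation has a subsequence that converges almost uniformly, in the sense of capacity, away from the jump set of the limit.

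We use the following notation. The open Euclidean ball with center $x$ and radius $r$ is $B_r(x)$. For a nonempty convex compact set $A$ we put $\|A\|:=\max_{v\in A}\|v\|$ and $s(A,d):=\max_{v\in A}\langle v,d\rangle$. For two such sets,

$$\mathbb H(A,A')=\max_{\|d\|=1}|s(A,d)-s(A',d)|.\tag{1.3}$$

The content $\mathcal H^p_\infty(A)$ is the infimum of $\sum_j r_j^p$ over finite or countable covers of $A$ by balls of radii $r_j>0$, and $\mathfrak h:=\mathcal H^{n-1}_\infty$. It is countably subadditive and has the same null sets as the Hausdorff measure $\mathcal H^{n-1}$. A set with $\mathfrak h(A)<\delta$ lies in an open set with the same property. We say that functions $g_N$ tend to zero *quasi-uniformly* on $\mathcal X$ if for every $\delta>0$ there is an open set $O$ such that

$$\mathfrak h(O)<\delta\quad\text{and}\quad\sup_{x\in\mathcal X\setminus O}|g_N(x)|\to0 .$$

This implies convergence $\mathcal H^{n-1}$-almost everywhere. An inequality $\mathbb E^*[Y]\le t$ means that $Y$ is bounded above by a random variable with expectation at most $t$. The letter $C$ denotes constants whose value may change from line to line.

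## 2. Quasi-uniform LLN for set-valued mappings

Let $\xi,\xi_1,\xi_2,\dots$ be independent identically distributed (iid) random elements of a measurable space $\Xi$, and let $\mathcal X\subset\mathbb R^n$ be an open cube of side $R$. A compact subset of a general open domain can be handled by covering it with finitely many cubes. We first work on a finite grid, then pass to vector fields on $\mathcal X$, and finally to multifunctions.

Let $\Gamma:=\{1,\dots,2^m\}^n$. An *edge* is an unordered pair $xy$ of points of $\Gamma$ at distance one. In Lemmas 1–3, a *cube* is $\Gamma$ or a subcube obtained from it by repeatedly halving all sides; single points are cubes. A cube $Q$ has side $\ell(Q)$, and we put $\sigma(Q):=\ell(Q)^{n-1}$. At most $2n\sigma(Q)$ edges leave $Q$. The *density* of $A$ in $Q$ is $|A\cap Q|/|Q|$.

For a pseudometric $\rho$ and a real function $g$ on $\Gamma$, define the following sums over the edges contained in $Q$:

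$$\mu(Q):=\sum_{xy\subset Q}\rho(x,y),\qquad \operatorname{var}(g,Q):=\sum_{xy\subset Q}|g(x)-g(y)|,\qquad \operatorname{per}(A,Q):=\operatorname{var}(\mathbf 1_A,Q).$$

Considering one edge at a time gives the coarea formula

$$\int_{\mathbb R}\operatorname{per}(\{g>t\},Q)\,dt=\operatorname{var}(g,Q).\tag{2.1}$$

Join each ordered pair of points of $Q$ by the path that corrects the coordinates one after another. Each edge lies on at most $\ell(Q)^{n+1}/2$ of these paths, so

$$\sum_{x,y\in Q}\rho(x,y)\le\tfrac12\,\ell(Q)^{n+1}\mu(Q).\tag{2.2}$$

The first lemma is a discrete form of Gustin's boxing inequality [11]. Put $\beta:=2^{-n-1}$.

**Lemma 1.** *Let $A\subset Q$ have density $\alpha$ in a cube $Q$. Then $A$ is covered by disjoint cubes $Q_j\subset Q$, in each of which it has density greater than $\beta$, such that*

$$\sum_j\sigma(Q_j)\le2\alpha\,\sigma(Q)+2^n\operatorname{per}(A,Q),\tag{2.3}$$

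$$(1-\alpha)\sum_j\sigma(Q_j)\le2^n\operatorname{per}(A,Q).\tag{2.4}$$

**Proof.** Inequality (2.2) for $\rho(x,y)=|\mathbf 1_A(x)-\mathbf 1_A(y)|$ gives $\operatorname{per}(A,Q)\ge4\alpha(1-\alpha)\sigma(Q)$, and likewise in every subcube. Let the $Q_j$ be the maximal cubes in $Q$ in which the density of $A$ exceeds $\beta$. They are disjoint and cover $A$.

If $\alpha>1/2$, the only such cube is $Q$, and both inequalities follow. If $\alpha\le1/2$, maximality shows that the density in each $Q_j$ is at most $2^n\beta=1/2$. Hence $\operatorname{per}(A,Q_j)\ge2^{-n}\sigma(Q_j)$, and we sum over $j$. □

A partition *cuts* an edge if the endpoints lie in different cells. The next lemma is the main step of the paper.

**Lemma 2.** *For every pseudometric $\rho$ on $\Gamma$ and every $\delta>0$ there is a partition of $\Gamma$ into sets of $\rho$-diameter less than $\delta$ that cuts at most $C\mu(\Gamma)/\delta$ edges. The constant $C$ depends only on $n$.*

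**Proof.** By scaling we may take $\delta=12$.

*Step 1.* Put $K:=108n$, and suppose that $Q_0$ is a cube such that

$$\mu(Q)\le K\sigma(Q)\quad\text{for all cubes }Q\subset Q_0.\tag{2.5}$$

We construct a partition of $Q_0$ into sets of diameter less than $12$ that cuts at most $C_1\mu(Q_0)$ edges of $Q_0$, where $C_1=C_1(n)$.

The construction uses a tree. Each node is a pair $(Q,Z)$, consisting of a cube $Q\subset Q_0$ and a set $Z\subset Q_0$, such that $\{x:\rho(x,Z)>4\}$ has density greater than $\beta$ in $Q$. The root is $(Q_0,\emptyset)$, with $\rho(x,\emptyset):=\infty$. Let $M$ be the least power of two with $M\ge K/\beta$, and put $\theta:=M^{-n}/2$.

Every node has a *center* $z\in Q$ such that

$$\rho(z,Z)>4\quad\text{and}\quad\{x:\rho(x,z)\le1\}\text{ has density at least }\theta\text{ in }Q.\tag{2.6}$$

If $\ell(Q)\le M$, any $z\in Q$ with $\rho(z,Z)>4$ will do. Otherwise divide $Q$ into $M^n$ equal cubes, and let $g(x)$ be the mean of $\rho(x,\cdot)$ over the one containing $x$. By (2.2) and (2.5),

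$$\sum_{x\in Q}g(x)\le\frac{\ell(Q)}{2M}\,\mu(Q)\le\frac\beta2\,|Q|.$$

So some $z\in Q$ with $\rho(z,Z)>4$ has $g(z)\le1/2$. At least half of the small cube containing $z$ is within distance $1$ of $z$. This proves (2.6).

To define the children of the node, put

$$\psi_z:=\max\{2-\rho(\cdot,z),0\},\qquad Z':=Z\cup\{z\}.$$

By (2.1), there is $t\in(0,1)$ such that $A:=\{x\in Q:\psi_z(x)\le t\}$ satisfies $\operatorname{per}(A,Q)\le\operatorname{var}(\psi_z,Q)$. By (2.6), the density of $A$ in $Q$ is at most $1-\theta$. Thus (2.4) covers $A$ by disjoint cubes $Q'\subset Q$ with

$$\sum\sigma(Q')\le2^n\theta^{-1}\operatorname{var}(\psi_z,Q).$$

For each $Q'$, (2.1) and (2.5) give $t'\in(4,5)$ such that $A':=\{x\in Q':\rho(x,Z')>t'\}$ satisfies $\operatorname{per}(A',Q')\le K\sigma(Q')$. By (2.3), $A'$ is covered by disjoint cubes $Q''\subset Q'$, in which it has density greater than $\beta$, with $\sum\sigma(Q'')\le(2+2^nK)\sigma(Q')$.

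The children of $(Q,Z)$ are all the pairs $(Q'',Z')$ obtained in this way; $Q''=Q$ is allowed. Their cubes are disjoint, and

$$\sum_{\text{children}}\sigma(Q'')\le C\operatorname{var}(\psi_z,Q).\tag{2.7}$$

A point $x\in Q$ that lies in no child's cube is either outside $A$ or in some $Q'\setminus A'$. In both cases

$$\rho(x,Z')<5.\tag{2.8}$$

The centers along a branch are at mutual distances greater than $4$. In particular they are distinct, so the tree is finite. The nodes whose cubes contain a given edge $xy$ lie on one branch. Among their centers, at most one has $\psi_z(x)>0$ and at most one has $\psi_z(y)>0$. Therefore

$$\sum_{\text{nodes}}\operatorname{var}(\psi_z,Q)\le2\mu(Q_0).$$

By (2.7), the sum of $\sigma(Q)$ over all nodes other than the root is at most $C\mu(Q_0)$.

For each node use (2.1) to choose $t\in(5,6)$ such that $G:=\{x\in Q:\rho(x,z)\le t\}$ satisfies $\operatorname{per}(G,Q)\le\mu(Q)$. These sets have diameter less than $12$. They cover $Q_0$: apply (2.8) at the last node whose cube contains $x$, and note that $Z'$ consists of the centers of that node and its ancestors. Moreover, $\operatorname{per}(G,Q_0)$ is at most $\mu(Q_0)$ for the root, and at most $(K+2n)\sigma(Q)$ for any other node. The partition generated by the sets $G$ therefore cuts at most $C_1\mu(Q_0)$ edges.

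*Step 2.* Replacing $\rho$ by $\min\{\rho,12\}$ does not increase $\mu$ and does not change which sets have diameter less than $12$. For pseudometrics bounded by $12$, we prove the bound $(5C_1+1)\mu(\Gamma)$ by induction on the integer part of $\mu(\Gamma)$.

If $\mu(Q)\le48n\sigma(Q)$ for every cube, which is the case when $\mu(\Gamma)<1$, then Step 1 applies to $\Gamma$. Otherwise let $Q$ be a minimal cube with $\mu(Q)>48n\sigma(Q)$. It is not a point, and $n\sigma(Q)$ edges join its $2^n$ half-size subcubes to each other. By minimality,

$$\mu(Q)\le(96n+12n)\sigma(Q)=K\sigma(Q).$$

So Step 1 gives a partition of $Q$ that cuts at most $108nC_1\sigma(Q)$ edges of $Q$.

Define a pseudometric $\rho'$ to be $\rho$ on pairs outside $Q$, zero on pairs inside $Q$, and $12$ on all other pairs. Its edge sum satisfies

$$\mu'(\Gamma)\le\mu(\Gamma)-\mu(Q)+24n\sigma(Q)\le\mu(\Gamma)-24n\sigma(Q).$$

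Take the partition for $\rho'$ given by the induction hypothesis, restrict it to $\Gamma\setminus Q$, and add the cells of the partition of $Q$. All cells have $\rho$-diameter less than $12$. The number of cut edges is at most

$$(5C_1+1)\big(\mu(\Gamma)-24n\sigma(Q)\big)+(108nC_1+2n)\sigma(Q)\le(5C_1+1)\mu(\Gamma).\qquad\square$$

For $A\subset\Gamma$, let $\gamma(A)$ be the minimum of $\sum_j\sigma(Q_j)$ over covers of $A$ by cubes. This set function is monotone and subadditive. By (2.3),

$$\gamma(A)\le2|A|/\ell(\Gamma)+2^n\operatorname{per}(A,\Gamma).\tag{2.9}$$

For a bounded measurable $g:\Xi\to\mathbb R$, consider the seminorm

$$T_N(g):=N^{-1}\max_{k\le N}\Big|\sum_{i=1}^k\big(g(\xi_i)-\mathbb Eg\big)\Big|.$$

The maximal forms of the Hoeffding and Bernstein inequalities (see [12]) give

$$P\{T_N(g)>t\}\le\begin{cases}2\exp(-Nt^2/2),&\text{if }|g|\le1,\\[2pt] 2\exp\big(-Nt^2/(2\mathbb Eg^2+3t)\big),&\text{if }|g|\le2.\end{cases}\tag{2.10}$$

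**Lemma 3.** *Let $u_x:\Xi\to[-1,1]$, $x\in\Gamma$, be measurable. Put $\rho(x,y):=\mathbb E|u_x-u_y|$ and $W:=\sigma(\Gamma)+\mu(\Gamma)$. Then for $c\in(0,1/2)$, $N\ge1$ and $\varepsilon>0$,*

$$\mathbb E\big[\gamma\{x:T_N(u_x)>\varepsilon\}\big]\le C(n,c)\,W e^{-cN\varepsilon^2}.$$

**Proof.** The set is empty if $\varepsilon>2$, and $\gamma\le\sigma(\Gamma)$ always. So we may assume that $\varepsilon\le2$ and $N\varepsilon^2\ge1$. Put

$$\theta:=\frac{1-\sqrt{2c}}2,\qquad b:=\frac8\theta,\qquad\tau:=e^{-2b},\qquad\delta_k:=\frac{\theta^2\tau}{60}\,8^{-k}.$$

Note that $\tau\le\theta/2$. Let $J$ be the least $k\ge0$ with $\delta_k\le\tau\varepsilon$. For $0\le k\le J$, let $\mathcal P_k$ be the partition given by Lemma 2 for $\delta_k$. Choose a point in each cell, and let $\pi_k(x)$ be the point chosen in the cell of $x$. Then

$$u_x=u_{\pi_0(x)}+\sum_{k=1}^J\big(u_{\pi_k(x)}-u_{\pi_{k-1}(x)}\big)+\big(u_x-u_{\pi_J(x)}\big).$$

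If $T_N(u_x)>\varepsilon$, then $T_N$ exceeds $(1-2\theta)\varepsilon$ on the first term, or $\theta\varepsilon2^{-k}$ on the $k$th increment for some $k$, or $\theta\varepsilon$ on the last term. We estimate the corresponding sets of points $x$ in turn.

By (2.9), the sum of $\gamma$ over the cells of a partition that cuts $p$ edges is at most $2\sigma(\Gamma)+2^{n+1}p$. The first term depends only on the cell of $x$ in $\mathcal P_0$. By (2.10), its set has expected $\gamma$ at most $CWe^{-cN\varepsilon^2}$.

The $k$th increment $g$ depends only on the cell of $x$ in the common refinement of $\mathcal P_{k-1}$ and $\mathcal P_k$. The sum of $\gamma$ over these cells is at most $C8^kW$. We have $|g|\le2$, $\mathbb E|g|\le9\delta_k$ and $\tau\varepsilon<8\delta_k$. For $t:=\theta\varepsilon2^{-k}$ it follows that

$$2\mathbb Eg^2+3t\le36\delta_k+24\delta_k/\tau\le\theta^28^{-k}.$$

By (2.10), the increments together contribute at most

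$$CW\sum_{k\ge1}8^k\exp(-2^kN\varepsilon^2)\le CWe^{-N\varepsilon^2}.$$

For the last term put

$$r_x:=|u_x-u_{\pi_J(x)}|,\qquad Y(x):=\exp\Big(b\sum_{i=1}^Nr_x(\xi_i)\Big).$$

Since $\mathbb Er_x\le\delta_J\le\tau\varepsilon$, the inequality $T_N(u_x-u_{\pi_J(x)})>\theta\varepsilon$ implies $Y(x)>e^{4N\varepsilon}$. Integrating (2.9) over the level sets of $Y$, we obtain

$$e^{4N\varepsilon}\,\gamma\{Y>e^{4N\varepsilon}\}\le\frac2{\ell(\Gamma)}\sum_{x\in\Gamma}Y(x)+2^n\operatorname{var}(Y,\Gamma).\tag{2.11}$$

As $0\le r_x\le2$, we have $\mathbb Ee^{br_x}\le1+e^{2b}\mathbb Er_x\le e^\varepsilon$, and so $\mathbb EY(x)\le e^{N\varepsilon}$. Also

$$|Y(x)-Y(y)|\le b\,\big(Y(x)+Y(y)\big)\sum_{i=1}^N|r_x(\xi_i)-r_y(\xi_i)|.$$

In the $i$th summand, bound the $i$th factor of $Y$ by $e^{2b}$ and use independence. This gives

$$\mathbb E|Y(x)-Y(y)|\le2be^{2b}Ne^{N\varepsilon}\,\mathbb E|r_x-r_y|.$$

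The last expectation is at most $\rho(x,y)$ if $\mathcal P_J$ does not cut $xy$, and at most $2\delta_J$ if it does. By Lemma 2, its sum over all edges is at most $C\mu(\Gamma)$. Thus (2.11) yields

$$\mathbb E\big[\gamma\{Y>e^{4N\varepsilon}\}\big]\le CWNe^{-3N\varepsilon}\le CWe^{-N\varepsilon^2},$$

because $Ne^{-N\varepsilon}\le Ne^{-\sqrt N}\le1$ and $2\varepsilon\ge\varepsilon^2$. □

We now return to $\mathcal X$. We refer to [2, Chapter 3] for the space $BV$ of functions of bounded variation, the total variation $|Da|(\mathcal X)$ of a field $a$, and the perimeter $\operatorname{Per}(G)$ of a set $G\subset\mathbb R^n$. If $G$ is bounded and $G^+$ is the set of points at which $G$ has positive upper Lebesgue density, then

$$\mathfrak h(G^+)\le C(n)\operatorname{Per}(G).\tag{2.12}$$

This is the boxing inequality, and we recall the reason. Each point of density one is the center of a ball exactly half of which is occupied by $G$. The relative isoperimetric inequality and the Vitali covering lemma then bound the content of these points. The remaining points of $G^+$ belong to the essential boundary, whose $\mathcal H^{n-1}$-measure equals $\operatorname{Per}(G)$ when the latter is finite [2, Theorems 3.59 and 3.61].

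Let $a:\mathcal X\times\Xi\to\mathbb R^n$ be jointly measurable, with

$$\|a(x,\xi)\|\le\kappa(\xi)\quad\text{for all }(x,\xi),\qquad\mathbb E[\kappa(\xi)]<\infty,\tag{2.13}$$

where $\kappa:\Xi\to\mathbb R_+$. Write $a_\xi:=a(\cdot,\xi)$. The function $\xi\mapsto|Da_\xi|(\mathcal X)$ is measurable, being a supremum over countably many test fields. Put

$$w_N(x):=N^{-1}\sum_{i=1}^Na(x,\xi_i)-\mathbb E[a(x,\xi)],\qquad\Delta_N(x):=\operatorname*{ap\,lim\,sup}_{y\to x}\|w_N(y)\|.$$

That is, $\Delta_N(x)$ is the infimum of those $t$ for which $\{\|w_N\|>t\}$ has Lebesgue density zero at $x$. It is defined at every point. At a jump it accounts for the errors on both sides. The following is our main estimate.

**Theorem 1.** *Suppose that $\|a\|\le L$ for a constant $L>0$, and that $V:=\mathbb E[|Da_\xi|(\mathcal X)]<\infty$. Then for $c\in(0,1/2)$, $N\ge1$ and $\varepsilon>0$,*

$$\mathbb E^*\Big[\mathfrak h\Big\{x\in\mathcal X:\max_{k\le N}k\Delta_k(x)>N\varepsilon\Big\}\Big]\le C(n,c)\Big(R^{n-1}+\frac VL\Big)e^{-cN\varepsilon^2/L^2}.\tag{2.14}$$

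*In particular, the same bound holds for the set $\{\Delta_N>\varepsilon\}$.*

**Proof.** By scaling we may assume that $\mathcal X=(0,1)^n$ and $L=1$. Fix $c'\in(c,1/2)$ and put $q:=\sqrt{c/c'}<1$. Choose a finite set $\Lambda$ of unit vectors such that $\max_{d\in\Lambda}\langle w,d\rangle\ge q\|w\|$ for all $w$.

Divide $\mathcal X$ into cells $I_z$, $z\in\Gamma$, of side $h=2^{-m}$. For $d\in\Lambda$, let $u^d_z(\xi)$ be the mean of $\langle a_\xi,d\rangle$ over $I_z$. For each coordinate vector $e_j$ we have the standard estimate

$$\int_{\mathcal X\cap(\mathcal X-he_j)}\|a_\xi(y+he_j)-a_\xi(y)\|\,dy\le h\,|Da_\xi|(\mathcal X).$$

Hence the quantity $W$ of Lemma 3 satisfies $h^{n-1}W\le1+nV$. Put

$$A_m:=\bigcup_{d\in\Lambda}\{z:T_N(u_z^d)>q\varepsilon\},\qquad\Theta_m:=h^{n-1}\gamma(A_m),\qquad\Theta:=\liminf_{m\to\infty}\Theta_m.$$

The $\Theta_m$ are random variables. Lemma 3, with $c'$ and $q\varepsilon$, and Fatou's lemma give $\mathbb E\Theta\le C(1+V)e^{-cN\varepsilon^2}$. It remains to bound the content in (2.14) by $C\Theta$.

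Fix a sample with $\Theta<\infty$. Take an optimal cover of $A_m$, and let $G_m\subset[0,1]^n$ be the union of the corresponding solid cubes. Then $\operatorname{Per}(G_m)\le2n\Theta_m$. By compactness in $BV$ and lower semicontinuity of perimeter, along a subsequence $\mathbf 1_{G_m}\to\mathbf 1_G$ almost everywhere, where $\operatorname{Per}(G)\le2n\Theta$.

The mean of $k\langle w_k,d\rangle$ over $I_z$ is $\sum_{i\le k}(u^d_z(\xi_i)-\mathbb Eu^d_z)$. By Lebesgue's differentiation theorem, almost every $y$ with $k\|w_k(y)\|>N\varepsilon$ for some $k\le N$ therefore lies in $G_m$ for all large $m$. So almost every such $y$ lies in $G$. Consequently the set in (2.14) is contained in $G^+$, and (2.12) completes the proof. □

The strong law needs no moment condition on the variation.

**Theorem 2.** *Suppose that (2.13) holds and that $a_\xi\in BV(\mathcal X)$ for every $\xi$. Then w.p. 1, $\Delta_N\to0$ quasi-uniformly on $\mathcal X$. Under the assumptions of Theorem 1, w.p. 1 for every $\delta>0$ there is an open set $O$ with $\mathfrak h(O)<\delta$ such that*

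$$\limsup_{N\to\infty}\sqrt{\frac N{2\log\log N}}\ \sup_{x\in\mathcal X\setminus O}\Delta_N(x)\le L.\tag{2.15}$$

**Proof.** For $j\ge1$ put $\Xi_j:=\{\xi:\kappa(\xi)\le j,\ |Da_\xi|(\mathcal X)\le j\}$ and $\kappa_j:=\kappa\mathbf 1_{\Xi\setminus\Xi_j}$. Let $\Delta^j_N$ correspond to the field $a\mathbf 1_{\Xi_j}$. Then

$$\Delta_N(x)\le\Delta_N^j(x)+N^{-1}\sum_{i=1}^N\kappa_j(\xi_i)+\mathbb E\kappa_j.$$

By Theorem 1 and the scalar LLN, w.p. 1 we have, for every $j$,

$$\sum_N\mathfrak h\{\Delta^j_N>1/j\}<\infty\quad\text{and}\quad N^{-1}\sum_{i=1}^N\kappa_j(\xi_i)\to\mathbb E\kappa_j.$$

Given $\delta$, choose $N_j$ so that the tail of the $j$th series from $N_j$ on is less than $\delta2^{-j}$. The union of the sets $\{\Delta_N^j>1/j\}$ over $j\ge1$ and $N\ge N_j$ lies in an open set $O$ with $\mathfrak h(O)<\delta$. For every $j$,

$$\limsup_{N\to\infty}\sup_{\mathcal X\setminus O}\Delta_N\le1/j+2\mathbb E\kappa_j.$$

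The right-hand side tends to zero as $j\to\infty$. This proves the first assertion.

For the second, fix $q>1$ and $c<1/2$ with $2cq^2>1$. Apply (2.14) with $N=M_k:=\lceil q^k\rceil$ and $\varepsilon=qL\sqrt{2M_k^{-1}\log\log M_k}$, for large $k$. The bounds are $O(k^{-2cq^2})$, so w.p. 1 the contents are summable. Outside the union of any tail of these sets, the upper limit in (2.15) is at most $q^{3/2}L$, because $M_k/M_{k-1}\to q$. Now take $q=1+1/j$, $j\ge1$, and combine the tails as above. □

We shall use the following consequence of the definition of $\Delta_N$. Since $w_N$ is bounded, for $x\in\mathcal X$ and fixed $\eta\in(0,1)$,

$$\limsup_{t\downarrow0}\ \sup_{\|y-x\|\le t}\ \frac1{|B_{\eta t}(y)|}\int_{B_{\eta t}(y)}\|w_N\|\le\Delta_N(x).\tag{2.16}$$

Indeed, each of these balls occupies the fixed fraction $(\eta/2)^n$ of $B_{2t}(x)$.

Recall that a multifunction $A$ is *monotone* if $\langle v-v',x-x'\rangle\ge0$ whenever $v\in A(x)$ and $v'\in A(x')$. By [1, Proposition 5.1], a maximal monotone mapping has bounded variation on each open set $U$ relatively compact in the interior of its domain. The variation is at most $C(n)(\operatorname{diam}U+\operatorname{diam}A(U))^n$.

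Let $a:\mathcal X\to\mathbb R^n$ be monotone with $\|a\|\le\kappa$. Any monotone extension of $a$ obeys the same bound on $\mathcal X$, as one sees by testing a value $v$ at $x$ against $a(x+tv)$ for small $t>0$. Rescaling to $R=\kappa=1$ and exhausting $\mathcal X$ by smaller cubes, we obtain

$$|Da|(\mathcal X)\le C(n)\,\kappa R^{n-1}.\tag{2.17}$$

**Theorem 3.** *Let $\mathcal A:\mathcal X\times\Xi\rightrightarrows\mathbb R^n$ be jointly measurable, with nonempty convex compact values and $\|\mathcal A(x,\xi)\|\le\kappa(\xi)$ for an integrable $\kappa$. Suppose that every $\mathcal A(\cdot,\xi)$ is monotone and upper semicontinuous. Let $\mathcal S_N(x):=N^{-1}\sum_{i=1}^N\mathcal A(x,\xi_i)$, and let $\mathcal E(x):=\mathbb E[\mathcal A(x,\xi)]$ be the Aumann expectation. Then w.p. 1, $\mathbb H(\mathcal S_N(\cdot),\mathcal E(\cdot))\to0$ quasi-uniformly on $\mathcal X$.*

*If $\kappa\le L$, then for $c\in(0,1/2)$, $N\ge1$ and $\varepsilon>0$,*

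$$\mathbb E^*\big[\mathfrak h\{x\in\mathcal X:\mathbb H(\mathcal S_N(x),\mathcal E(x))>\varepsilon\}\big]\le C(n,c)\,R^{n-1}e^{-cN\varepsilon^2/L^2},\tag{2.18}$$

*and (2.15) holds with $\mathbb H(\mathcal S_N(x),\mathcal E(x))$ in place of $\Delta_N(x)$.*

**Proof.** Let $a$ be a jointly measurable selection of $\mathcal A$. By (2.17) and Theorems 1 and 2, it suffices to show that $\mathbb H(\mathcal S_N(x),\mathcal E(x))\le\Delta_N(x)$ at every $x\in\mathcal X$.

Fix $x$, a unit vector $d$ and $\eta\in(0,1)$. For small $t>0$ and $y\in B_{\eta t}(x+td)$, monotonicity gives

$$\langle a(y,\xi),d\rangle\ge s(\mathcal A(x,\xi),d)-2\eta\kappa(\xi).$$

Upper semicontinuity gives $\langle a(y,\xi),d\rangle\le s(\mathcal A(x,\xi),d)+o(1)$ as $t\downarrow0$, uniformly in such $y$. Hence the mean $m_t(\xi)$ of $\langle a_\xi,d\rangle$ over this ball satisfies

$$\limsup_{t\downarrow0}|m_t(\xi)-s(\mathcal A(x,\xi),d)|\le2\eta\kappa(\xi).$$

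Support functions commute with Minkowski averages and with the Aumann expectation. By Fatou's lemma, with majorant $2\kappa$, and by (2.16),

$$|s(\mathcal S_N(x),d)-s(\mathcal E(x),d)|\le\Delta_N(x)+2\eta\Big(N^{-1}\sum_{i=1}^N\kappa(\xi_i)+\mathbb E\kappa\Big).$$

Let $\eta\downarrow0$ and use (1.3). □

**Remark 1.** Let $\mathcal A(x,\xi)=\{L\xi e_1\}$, where $\xi=\pm1$ with equal probabilities. This is the subdifferential of a linear function, and the error at every point is $L|N^{-1}\sum_i\xi_i|$. The central limit theorem shows that (2.14), (2.18) and (1.2) fail for every $c>1/2$. The classical law of the iterated logarithm shows that the constant $L$ in (2.15) is the best possible.

## 3. Quasi-uniform LLN for subdifferentials of random functions

Let $F:\mathcal X\times\Xi\to\mathbb R$ be measurable in $\xi$, and suppose that $f(x):=\mathbb E[F(x,\xi)]$ is finite. Write $F_\xi:=F(\cdot,\xi)$ and $\hat f_N:=N^{-1}\sum_{i=1}^NF_{\xi_i}$. We denote Clarke's generalized gradient by $\partial$. A Lipschitz function $g$ is *regular* at $x$ if the directional derivative $g'(x,d)$ exists and equals $s(\partial g(x),d)$ for all $d$ [5]. Consider the following conditions.

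(i) Every $F_\xi$ is Lipschitz on $\mathcal X$ with constant $\kappa(\xi)$, where $\mathbb E[\kappa(\xi)]<\infty$.

(ii) For every $\xi$, the gradient $\nabla F_\xi$, defined almost everywhere, belongs to $BV(\mathcal X)$.

(iii) Every $F_\xi$ is regular at every point of $\mathcal X$.

By (2.17), condition (ii) holds whenever $F_\xi$ is a difference of two convex Lipschitz functions. Condition (iii) is somewhat stronger than the regularity assumption of [19, Theorem 5], where the exceptional null set of $\xi$ may depend on $x$.

Without regularity, we measure the first order error by the calmness modulus

$$\operatorname{clm}g(x):=\limsup_{y\to x}\frac{|g(y)-g(x)|}{\|y-x\|}.$$

The number $\operatorname{clm}(\hat f_N-f)(x)$ bounds the difference between the corresponding Dini derivatives of $\hat f_N$ and $f$ at $x$, in all unit directions.

**Theorem 4.** *Suppose that conditions* (i) *and* (ii) *hold. Then w.p. 1, $\operatorname{clm}(\hat f_N-f)\to0$ quasi-uniformly on $\mathcal X$. If, in addition, $\kappa\le L$ and $V:=\mathbb E[|D\nabla F_\xi|(\mathcal X)]<\infty$, then for $c\in(0,1/2)$, $N\ge1$ and $\varepsilon>0$,*

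$$\mathbb E^*\big[\mathfrak h\{x\in\mathcal X:\operatorname{clm}(\hat f_N-f)(x)>\varepsilon\}\big]\le C(n,c)\Big(R^{n-1}+\frac VL\Big)e^{-cN\varepsilon^2/L^2},\tag{3.1}$$

*and (2.15) holds with $\operatorname{clm}(\hat f_N-f)$ in place of $\Delta_N$. If condition* (iii) *also holds, each of these assertions remains true with $\mathbb H(\partial\hat f_N(x),\partial f(x))$ in place of $\operatorname{clm}(\hat f_N-f)(x)$.*

**Proof.** Let $a(x,\xi)$ be the vector with coordinates $\lim_{k\to\infty}k[F_\xi(x+e_j/k)-F_\xi(x)]$, provided these limits exist and the vector has norm at most $\kappa(\xi)$. Otherwise let $a(x,\xi):=0$. This field is jointly measurable, and $a_\xi=\nabla F_\xi$ almost everywhere. Put $g:=\hat f_N-f$. By Fubini's theorem and dominated convergence, $\nabla g=w_N$ almost everywhere.

Let $L_g$ be a Lipschitz constant of $g$, let $\|d\|=1$ and let $\eta\in(0,1)$. Compare the values of $g$ at $x$ and $x+td$ with its means over the balls of radius $\eta t$ about these points. For small $t>0$ this gives

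$$\frac{|g(x+td)-g(x)|}t\le2\eta L_g+\int_0^1\frac1{|B_{\eta t}(x)|}\int_{B_{\eta t}(x+rtd)}\|w_N(y)\|\,dy\,dr.$$

Using (2.16) and letting $\eta\downarrow0$, we obtain $\operatorname{clm}g(x)\le\Delta_N(x)$ at every $x$. Theorems 1 and 2 now apply.

Under (iii), both $\hat f_N$ and $f$ are regular [5, Proposition 2.3.6 and Theorem 2.7.2]. By (1.3),

$$\mathbb H\big(\partial\hat f_N(x),\partial f(x)\big)=\max_{\|d\|=1}|g'(x,d)|\le\operatorname{clm}g(x).\qquad\square$$

**Corollary 1.** *Suppose that condition* (i) *holds and that $F_\xi+\frac12\lambda(\xi)\|\cdot\|^2$ is convex for some measurable $\lambda:\Xi\to\mathbb R_+$. Then w.p. 1, $\mathbb H(\partial\hat f_N(\cdot),\partial f(\cdot))\to0$ quasi-uniformly on $\mathcal X$. If $\kappa\le L$ and $\mathbb E\lambda<\infty$, then for $c\in(0,1/2)$, $N\ge1$ and $\varepsilon>0$,*

$$\mathbb E^*\big[\mathfrak h(E_N(\varepsilon))\big]\le C(n,c)\,R^{n-1}\Big(1+\frac{R\,\mathbb E\lambda}L\Big)e^{-cN\varepsilon^2/L^2}.\tag{3.2}$$

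*In particular, (1.2) holds for convex $L$-Lipschitz integrands.*

**Proof.** Each $F_\xi$ is the sum of a convex and a smooth function, so it is regular. Let $\bar x$ be the center of $\mathcal X$. Applying (2.17) to a subgradient selection of $F_\xi+\frac12\lambda(\xi)\|\cdot-\bar x\|^2$ gives $|D\nabla F_\xi|(\mathcal X)\le C(\kappa(\xi)+\lambda(\xi)R)R^{n-1}$. Now use Theorem 4. □

We next show that the description of the exceptional set is sharp. As in [21, Theorem 3], the integrand is a maximum of two smooth functions, made convex by adding a quadratic. Here the boundary between the two pieces is translated at random, and it leaves a hyperplane over a dense open set.

**Theorem 5.** *Let $n\ge2$, $\mathcal X=(-1,1)^n$ and $\Pi:=\{x\in\mathcal X:x_n=0\}$, and let $\xi$ be uniform on $[0,1]$. There is a continuous function $F$, convex and $2$-Lipschitz in $x$, with the following properties.*

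(a) *For every sequence $\xi_1,\xi_2,\dots$ in $[0,1]$, the set*

$$E:=\big\{x\in\Pi:\ \mathbb H(\partial\hat f_N(x),\partial f(x))\ge2/3\ \text{ for all }N\big\}$$

*is dense in $\Pi$ and has Hausdorff dimension $n-1$.*

(b) *If $S\subset\Pi$ is a fixed Borel set with $\mathcal H^{n-1}(S)>0$, then w.p. 1, $\sup_{x\in S}\mathbb H(\partial\hat f_N(x),\partial f(x))\ge2/3$ for all $N$.*

**Proof.** The set

$$U:=\bigcup_{k\ge1}\big\{t\in\mathbb R:\operatorname{dist}(2^kt,\mathbb Z)<1/(10k^2)\big\}$$

is open, dense and $1$-periodic. Its measure in $[0,1]$ is at most $\pi^2/30<1/3$. By summing periodic bump functions with small weights, choose a $C^2$ function $\varphi\ge0$ with $\{\varphi>0\}=U$ and $|\varphi'|,|\varphi''|\le1$. Define

$$F(x,\xi):=\max\{x_n,\varphi(x_1-\xi)\}+x_1^2/2.$$

This is a maximum of two convex $2$-Lipschitz functions on $\mathcal X$. At $x\in\Pi$, the derivative $F_\xi'(x,e_n)$ is $0$ if $x_1\in U+\xi$, and is $1$ otherwise. Hence $f'(x,e_n)\ge2/3$ on $\Pi$. By (1.3),

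$$\mathbb H\big(\partial\hat f_N(x),\partial f(x)\big)\ge2/3\quad\text{if }x\in\Pi\text{ and }x_1\in\bigcap_{i\le N}(U+\xi_i).\tag{3.3}$$

(a) The set $U_\infty:=\bigcap_{i\ge1}(U+\xi_i)$ is dense by Baire's theorem, so $E$ is dense in $\Pi$. To find the dimension, put $l_0:=1$ and, for $i\ge1$,

$$k_i:=2^{i+4},\qquad l_i:=\frac{2^{-k_i}}{10k_i^2},\qquad m_i:=\lceil l_{i-1}2^{k_i-1}\rceil,\qquad g_i:=2^{-k_i-1}.$$

Start with $[-1/2,1/2]$. Inside each interval of generation $i-1$, choose $m_i$ closed intervals of length $l_i$ with centers in $\xi_i+2^{-k_i}\mathbb Z$. This is possible because at least $l_{i-1}2^{k_i}-2\ge m_i$ are available. The chosen intervals lie in $U+\xi_i$ and are separated by gaps of length at least $g_i$. By [8, Example 4.6], the resulting Cantor subset of $U_\infty$ has dimension at least

$$\liminf_{i\to\infty}\frac{\log(m_1\cdots m_{i-1})}{-\log(m_ig_i)}.$$

We have $m_1\cdots m_{i-1}\ge l_{i-1}^{-1}\prod_{j<i}(20k_j^2)^{-1}$ and $m_ig_i\ge l_{i-1}/4$. The logarithm of the product is $O(i^2)$, whereas $\log(1/l_{i-1})$ grows exponentially. So the Cantor set has dimension one. Its product with $(-1,1)^{n-2}\times\{0\}$ has dimension $n-1$ [8, Chapter 7], and lies in $E$ by (3.3).

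(b) Let $J\subset\mathbb R$ be a bounded Borel set of positive Lebesgue measure $|J|$. We claim that $|J\cap(U+t)|>0$ for almost every $t\in[0,1]$. Otherwise there is $J'\subset[0,1]$ with $|J'|>0$ such that

$$0=\int_{J'}|J\cap(U+t)|\,dt=\int_U|J'\cap(J-u)|\,du.$$

The last integrand is continuous and nonnegative, and its integral over $\mathbb R$ is $|J||J'|>0$. Since $U$ is open and dense, this is a contradiction.

By Fubini's theorem, the projection of $S$ on the first axis contains a Borel set $J$ of positive measure. By the claim, independence and induction, w.p. 1 the set $J\cap\bigcap_{i\le N}(U+\xi_i)$ has positive measure for all $N$. Now apply (3.3). □

By (a), $\mathcal H^p_\infty(E)>0$ for every $p<n-1$. So $\mathfrak h$ cannot be replaced by a content of lower dimension in Theorems 3 and 4 or in Corollary 1. Also, $\Pi\setminus O$ has positive area whenever $\mathfrak h(O)$ is small. Thus (b) shows that the exceptional set $O$ must in general depend on the sample.

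**Remark 2.** Condition (iii) cannot be omitted from the last assertion of Theorem 4. With $F$ as in Theorem 5, the integrand $F-f$ satisfies (i) and (ii) and has expectation zero. The generalized gradient of its sample average $\hat f_N-f$ contains a vector of norm at least $2/3$ at each point of $E$. By upper semicontinuity, the same is true on all of $\Pi$.

**Remark 3.** Condition (ii) cannot be omitted either, even when (iii) holds and $n=1$. We use the binary digits $b_k(\xi)$ of a uniform $\xi\in[0,1]$, following [21]. For $k\ge2$ let $\phi_k:\mathbb R\to[0,1]$ be continuous, equal to $1$ at $2^{-k}$, and supported within distance $4^{-k}$ of that point. On $(-1,1)^n$ put

$$F(x,\xi):=|x_1|-\sum_{k\ge2}b_k(\xi)\int_0^{x_1}\phi_k(t)\,dt.$$

This is a $1$-Lipschitz function of $x_1$, continuously differentiable for $x_1\ne0$. The sum is $O(x_1^2)$, so at $x_1=0$ the directional derivative is $|d_1|$. Hence $F_\xi$ is regular everywhere. W.p. 1, for each $N$ there is $k\ge2$ with $b_k(\xi_1)=\dots=b_k(\xi_N)=1$. The gradient error then equals $1/2$ on the whole slice $\{x_1=2^{-k}\}$, whose content is positive and independent of $k$.

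## 4. Applications to stochastic optimization

Let $n\ge2$, and suppose that every $F_\xi$ is convex and $L$-Lipschitz on $\mathcal X$. Consider minimizing $f$ over a closed convex set $S\subset\mathcal X$ with normal cone $\mathcal N_S(x)$. The stationarity residual at $x\in S$ is $\operatorname{dist}(0,\partial f(x)+\mathcal N_S(x))$. If $x\notin E_N(\varepsilon)$, then

$$\Big|\operatorname{dist}\big(0,\partial\hat f_N(x)+\mathcal N_S(x)\big)-\operatorname{dist}\big(0,\partial f(x)+\mathcal N_S(x)\big)\Big|\le\varepsilon.\tag{4.1}$$

The points at which a numerical method evaluates subgradients usually depend on the sample. They may lie on the boundary of an approximate feasible set $\{\hat f_N\le0\}$, or on a search ray from a computed point. A bound on content covers all such surfaces and starting points simultaneously. Let $\nu$ denote the uniform outer probability measure on the unit sphere.

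**Theorem 6.** *Under the assumptions of this section, let $c\in(0,1/2)$, $\alpha\in(0,1)$, $N\ge1$ and $\varepsilon>0$, and put*

$$\zeta:=C(n,c)\,\alpha^{-1}R^{n-1}e^{-cN\varepsilon^2/L^2},$$

*with a suitable constant $C(n,c)$. On an event of probability at least $1-\alpha$, both of the following hold.*

(a) *For every compact convex set $K\subset\mathbb R^n$ with nonempty interior,*

$$\mathcal H^{n-1}\big(E_N(\varepsilon)\cap\operatorname{bd}K\big)\le\zeta.$$

(b) *For every $x_0\in\mathbb R^n$ and $r>0$,*

$$\nu\big\{d:\ x_0+td\in E_N(\varepsilon)\text{ for some }t\ge r\big\}\le\zeta/r^{n-1}.$$

**Proof.** By (1.2) and Markov's inequality, on an event of probability at least $1-\alpha$ the set $E_N(\varepsilon)$ is covered by balls $B_j$ of radii $r_j$ with

$$\sum_jr_j^{n-1}\le C\alpha^{-1}R^{n-1}e^{-cN\varepsilon^2/L^2}.$$

The set $B_j\cap\operatorname{bd}K$ lies in the boundary of $K\cap\overline{B_j}$. Surface area of convex bodies is monotone under inclusion (see, e.g., [13]), so this set has area at most $Cr_j^{n-1}$. Summing over $j$ gives (a).

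The map $y\mapsto(y-x_0)/\|y-x_0\|$ is $1/r$-Lipschitz outside $B_r(x_0)$. It sends $B_j\setminus B_r(x_0)$ to a set of diameter at most $2r_j/r$, whose $\nu$-measure is at most $C(r_j/r)^{n-1}$. Summing over $j$ gives (b). □

For fixed $\varepsilon$ and $\alpha$, take $r=R(\zeta/R^{n-1})^{1/(2n-2)}$ in (b). Then both $r$ and the fraction of exceptional directions are exponentially small in $N$. Thus, from any starting point, including a solution of the sample average problem, the subdifferentials are uniformly $\varepsilon$-accurate along the part of a typical ray that lies in $\mathcal X$, apart from an exponentially short initial segment. Similarly, by (a), the residual estimate (4.1) holds on all but an exponentially small area of the boundary of any convex body $S\subset\mathcal X$, even one chosen from the sample. Here area is Hausdorff outer measure [9].

These statements do not certify a single sample-dependent point. An example of Areces, Duchi and Sommers [3] shows that a minimizer of $\hat f_N$ can itself belong to $E_N(\varepsilon)$, with fixed $\varepsilon$, for every $N$.
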